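# A SHARP BOUND OF OVERFITTING FOR FAMILIES OF CLASSIFIERS OF A GIVEN LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of overfitting can be computed exactly for a direct chain of classifiers, along which the error at each object changes at most once. We ask how much a chain of a given length can overfit if it may turn back and branch. We prove an inequality for the Hamming neighbourhoods of connected sets in the Boolean cube, which becomes an identity for direct chains. We deduce that if a family of classifiers on $L$ objects can be connected by $\Lambda L$ edges, then the probability of overfitting of every learning algorithm is asymptotically at most $2\bar\Phi(u)+2\Lambda u\varphi(u)$, whenever this quantity is at most $0.49$. Here $u$ is the normalized precision, and $\bar\Phi$ and $\varphi$ are the normal tail and density. Both constants are sharp. The bound covers threshold rules on several features and gives the exact asymptotic worst case for VC dimension one.

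**Keywords:** combinatorial theory of overfitting, probability of overfitting, direct chain, connectivity, threshold classifier, reflection principle.

**Mathematics Subject Classification:** 68Q32, 60C05, 60E15

## 1. Introduction

A finite set of objects is split at random into a training and a testing sample, and a classifier is selected from a given family by means of the training sample. Overfitting occurs when its error rate on the testing sample is noticeably greater than on the training one. The Vapnik–Červonenkis bound [1] adds up the probabilities of this event over all classifiers, and so it ignores their similarity.

Connectivity is known to reduce overfitting [2]–[4]. The simplest way to use it is to subtract the overlaps of neighbouring classifiers, as in Hunter's inequality [5]. Even for one-dimensional thresholds, the resulting bound is overstated by a factor that grows with the sample size. Ishkina [6] identified threshold families with *direct* sequences of classifiers and computed their probability of overfitting exactly in polynomial time; see also [7]. That method depends on directness, which is lost already for thresholds on two features.

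This suggests a question. Can a chain that turns back or branches overfit more, per unit of its length, than a direct chain? We show that it cannot, in the following sense. For the worst threshold family, the limiting probability of overfitting is the sum of a boundary term and a term proportional to the length. The same expression is an upper bound for an arbitrary family, and the coefficient of the length cannot be reduced.

The main step is an exact inequality in the Boolean cube (Theorem 1), proved by a reflection principle that does not require directness. It is a counterpart for the Hamming metric of Naiman's inequality for tubes around spherical curves [8]. Theorem 2 transfers it to training samples of a fixed size, and Theorem 3 shows that the result is sharp.

**1.1. Main definitions.** We follow the model of [6]. Let $\mathbb X$ be a set of $L$ objects. A classifier is identified with its error vector $a\in\{0,1\}^{\mathbb X}$, and a family $\mathbb A$ is a non-empty set of such vectors. The mean of $a$ over a sample $X$ is denoted by $\nu(a,X)$.

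The training sample $X$ is uniformly distributed over the subsets of size $l$, where $0<l<L$, and $\bar X=\mathbb X\setminus X$. A learning algorithm $\mu$ assigns a classifier $\mu X\in\mathbb A$ to each $X$. For $\varepsilon>0$ we put
$$\delta(a,X)=\nu(a,\bar X)-\nu(a,X),\qquad Q_\varepsilon=\mathsf P[\delta(\mu X,X)\geqslant\varepsilon].$$
An algorithm of empirical risk minimization (ERM) minimizes $\nu(a,X)$, with any rule for ties.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and
$$n=\frac{l(L-l)}{L},\qquad u=2\varepsilon\sqrt n,\qquad B_\Lambda(u)=2\bar\Phi(u)+2\Lambda u\varphi(u).$$
The Hamming distance is $\rho$, and $f_a=2a-1\in\{-1,1\}^{\mathbb X}$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**1.2. Length of a family of classifiers.** Two binary vectors are *neighbours* if the distance between them is one. A set of vectors is *connected* if it is connected as a graph with this adjacency.

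**Definition 1.** *The length of a family $\mathbb A$ is the least $P$ such that $\mathbb A$ is contained in a connected set of $P+1$ binary vectors.*

The weight of any spanning tree of $\mathbb A$ in the metric $\rho$ is an upper bound for the length. Upper bounds suffice in all our estimates.

**Example 1.** For a sequence $a_0,a_1,\dots$ let $G_p$ be the set of objects at which $a_p$ and $a_{p+1}$ differ. The length of the sequence is at most $\sum_p|G_p|$. The sequence is *direct* if the sets $G_p$ are disjoint, and it is a *chain* if all $|G_p|=1$.

**Example 2.** Suppose that the objects have $d$ real features $x^1,\dots,x^d$ and arbitrary class labels. For each $j$, the rules $[x^j\geqslant\theta]$ form a direct sequence [6]. These sequences begin with the same constant rule, so their union has length at most $dL$. With the rules $[x^j<\theta]$ included, the length is at most $2dL$.

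A family has *VC dimension at most one* if its restriction to any two objects misses one of the four binary patterns. The next lemma is a form of the known tree structure of such families; see [9].

**Lemma 1.** *A family of VC dimension at most one has length at most $L$.*

*Proof.* Fix $a_0\in\mathbb A$, let $S_x=\{a\in\mathbb A: a(x)\ne a_0(x)\}$, and consider only the objects with $S_x\neq\varnothing$. Any two of these sets are nested or disjoint, since otherwise all four patterns would occur. Order the objects so that $|S_x|$ does not increase. Then $y\leqslant x$ and $S_y\cap S_x\ne\varnothing$ imply $S_y\supseteq S_x$.

Let $b_x$ be obtained from $a_0$ by inverting it at all $y\leqslant x$ with $S_y\supseteq S_x$. If $x'$ is the last such object before $x$, then $b_x$ is a neighbour of $b_{x'}$. If there is none, $b_x$ is a neighbour of $a_0$. Hence $a_0$ and the vectors $b_x$ form a connected set. Each $a\ne a_0$ in $\mathbb A$ equals $b_x$, where $x$ is the last object with $a\in S_x$. □

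**1.3. Formulation of problem.** We seek a bound for $Q_\varepsilon$, with the best possible constants, that holds for all families of length at most $\Lambda L$ and all learning algorithms.

## 2. Neighbourhoods of connected sets

Throughout this section $r$ is an integer with $0\leqslant r\leqslant L/2$. Given binary vectors $b_0,\dots,b_q$, let $\mathcal E_q^+$ be the set of $\eta\in\{0,1\}^{\mathbb X}$ such that
$$\rho(\eta,b_0)=\rho(\eta,b_q)=r,\qquad \rho(\eta,b_t)>r\quad\text{for }0<t<q.$$
The set $\mathcal E_q^-$ is defined in the same way with $\rho(\eta,b_t)<r$.

**Lemma 2.** *For arbitrary $b_0,\dots,b_q$ we have $|\mathcal E_q^-|\leqslant|\mathcal E_q^+|$. Equality holds if these vectors form a direct chain.*

*Proof.* After a translation of the cube, $b_0=0$. We identify vectors with subsets of $\mathbb X$ and put $D=b_q$. The set $\Sigma$ of vectors at distance $r$ from both $b_0$ and $b_q$ is described by
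$$|\eta\cap D|=|D|/2,\qquad |\eta\setminus D|=j,\qquad\text{where } j=r-|D|/2 .$$
We may assume that $\Sigma$ is non-empty.

Take two copies of the collection of $j$-element subsets of $\mathbb X\setminus D$, and join the disjoint subsets by edges. This bipartite graph is regular, and its degree is positive because $2j\leqslant L-|D|$. By Hall's theorem it has a perfect matching $\psi$. The map
$$\eta\mapsto\eta'=(D\setminus\eta)\cup\psi(\eta\setminus D)$$
is a permutation of $\Sigma$, and $\eta\cap\eta'=\varnothing$. Therefore, for every vector $b$,
$$\rho(\eta,b)+\rho(\eta',b)=2r+2\,|b\setminus(\eta\cup\eta')|\geqslant 2r. \tag{1}$$
Thus $\rho(\eta,b_t)<r$ implies $\rho(\eta',b_t)>r$, and the map sends $\mathcal E_q^-$ into $\mathcal E_q^+$.

For a direct chain, $b_t\subseteq D\subseteq\eta\cup\eta'$. Then (1) is an equality for each $b_t$, and $\eta\in\mathcal E_q^-$ is equivalent to $\eta'\in\mathcal E_q^+$. □

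For a set $T$ of binary vectors we put
$$U(T)=\#\{\eta:\min_{a\in T}\rho(\eta,a)\leqslant r\},\qquad I(T)=\#\{\eta:\max_{a\in T}\rho(\eta,a)<r\}.$$
We are interested in $U(T)$, but the induction works for the sum of the two quantities.

**Theorem 1.** *For every connected set $T$ of $P+1$ binary vectors,*
$$U(T)+I(T)\leqslant\sum_{t\leqslant r}\binom Lt+\sum_{t<r}\binom Lt+P\Big(1-\frac{2r}{L}\Big)\binom Lr. \tag{2}$$
*Equality holds for every direct chain.*

*Proof.* For $P=0$ this is an identity. For $P>0$ we remove a leaf $b_0$ of a spanning tree of $T$ and obtain a connected set $T'$. Choose a walk $b_1,\dots,b_N$ in $T'$ that starts at a neighbour of $b_0$ and visits all of $T'$. Repetitions are allowed.

Along $b_0,b_1,\dots,b_N$ the distance to a fixed $\eta$ changes by one at each step. Hence
$$U(T)-U(T')=\#\{\eta:\rho(\eta,b_0)=r,\ \rho(\eta,b_t)>r\text{ for all }t\geqslant1\},$$
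$$I(T')-I(T)=\#\{\eta:\rho(\eta,b_0)=r,\ \rho(\eta,b_t)<r\text{ for all }t\geqslant1\}.$$
Of the vectors at distance $r$ from $b_0$, exactly $\binom{L-1}{r}$ are at distance $r+1$ from $b_1$, and $\binom{L-1}{r-1}$ are at distance $r-1$. We subtract those for which the distance returns to $r$, classified by the first return time $q$:
$$U(T)-U(T')=\binom{L-1}{r}-\sum_{q=2}^N|\mathcal E_q^+|,\qquad I(T')-I(T)=\binom{L-1}{r-1}-\sum_{q=2}^N|\mathcal E_q^-|.$$
By Lemma 2, adding $b_0$ increases $U+I$ by at most
$$\binom{L-1}{r}-\binom{L-1}{r-1}=\Big(1-\frac{2r}L\Big)\binom Lr .$$
This proves (2) by induction. For a direct chain we take the chain itself as the walk, and Lemma 2 gives equality at each step. □

**Remark 1.** A direct chain with $P\geqslant 2r-1$ has $I(T)=0$, so it has the largest $r$-neighbourhood among all connected sets of its size. For direct chains, Lemma 2 is the classical reflection principle. The coefficient of $P$ in (2) also appears in packing bounds for circuit codes [10], where the chain is required to stay away from itself. The new point is the upper bound for sets that may bend, branch and approach themselves.

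Let $\sigma_x$, $x\in\mathbb X$, be independent equiprobable signs, and let $S=\sum_x\sigma_x$. If $\sigma=2\eta-1$, then $\langle f_a,\sigma\rangle=L-2\rho(\eta,a)$. Dividing (2) by $2^L$ and putting $z=L-2r$, we obtain the following statement.

**Corollary 1.** *If $\mathbb A$ has length at most $\Lambda L$, then for each integer $z\geqslant0$ of the same parity as $L$,*
$$\mathsf P\Big[\max_{a\in\mathbb A}\langle f_a,\sigma\rangle\geqslant z\Big]\leqslant R(z):=\mathsf P[S\geqslant z]+\mathsf P[S>z]+\Lambda z\,\mathsf P[S=z]. \tag{3}$$

## 3. Overfitting of a family of a given length

**3.1. Gaussian bound.** In the Gaussian limit, fixing the size of the training sample means passing to a hyperplane. We use a known consequence of Ehrhard's inequality (see [11]) and include its proof. By $\gamma$ and $\gamma_H$ we denote the standard Gaussian measures on $\mathbb R^L$ and on a subspace $H$.

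**Lemma 3.** *Let $K$ be a closed convex polyhedron with the origin in its interior and with $\gamma(K)\geqslant1/2$. Then $\gamma_H(K\cap H)\geqslant\gamma(K)$ for every hyperplane $H$ through the origin.*

*Proof.* Let $e$ be a unit normal to $H$, and let $h(t)=\gamma_H\{y\in H:y+te\in K\}$. If $h(t)=1$ for some $t$, then the linear forms defining $K$ vanish on $H$, so $H\subseteq K$. Assume that $h<1$ everywhere.

Ehrhard's inequality [12] states that $\Phi^{-1}\circ\gamma_H$ is concave with respect to Minkowski combinations of convex sets. Hence $\Phi^{-1}\circ h$ is concave. It is finite near zero, so $h(t)\leqslant\Phi(\alpha+bt)$ for some $b$ and all $t$, where $\Phi(\alpha)=h(0)$. Thus
$$\tfrac12\leqslant\gamma(K)=\int h(t)\varphi(t)\,dt\leqslant\Phi\big(\alpha/\sqrt{1+b^2}\big).$$
It follows that $\alpha\geqslant0$, and therefore $\gamma(K)\leqslant\Phi(\alpha)$. □

Let $g_x$ be independent standard normal variables with arithmetic mean $\bar g$. We put
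$$\Gamma_a=\frac1{\sqrt L}\sum_x f_a(x)(g_x-\bar g).$$

**Lemma 4.** *Let $\mathbb A$ have length at most $\Lambda L$, and let $u>0$ satisfy $B_\Lambda(u)\leqslant0.49$. Then $u>0.6$, and for all $t\geqslant0$,*
$$\mathsf P\Big[\max_{a\in\mathbb A}\Gamma_a>u-t\Big]\leqslant B_\Lambda(u)\,e^{50(u+1)t}.$$

*Proof.* The first claim follows from $2\bar\Phi(0.6)>0.49$.

Replace each object by $N$ copies. The new family has $NL$ objects and length at most $\Lambda NL$. For $v\geqslant0$, apply (3) with the least admissible $z\geqslant v\sqrt{NL}$, and let $N\to\infty$. By the de Moivre–Laplace theorems, the right side tends to $B_\Lambda(v)$. The multivariate central limit theorem gives
$$\mathsf P\Big[\max_a\langle f_a,g\rangle>v\sqrt L\Big]\leqslant B_\Lambda(v).$$
We apply Lemma 3 to the complementary event and the hyperplane $\sum_x g_x=0$, and obtain
$$\mathsf P\Big[\max_a\Gamma_a>v\Big]\leqslant B_\Lambda(v)\qquad\text{if } B_\Lambda(v)\leqslant\tfrac12. \tag{4}$$
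In particular, the left side is at most $2B_\Lambda(v)$ for every $v\geqslant0$.

Since $\varphi(v)\leqslant(v+1)\bar\Phi(v)$, we have $-B_\Lambda'(v)\leqslant(v+1)B_\Lambda(v)$ for $v\geqslant0$. Put $y=e^{(u+1)t}$. Then $B_\Lambda(u-t)\leqslant yB_\Lambda(u)$ for $t\leqslant u$, and $1=B_\Lambda(0)\leqslant yB_\Lambda(u)$ for $t>u$.

If $y\leqslant50/49$, then $t<u$ and (4) applies with $v=u-t$, which gives the bound $yB_\Lambda(u)$. Otherwise the probability is at most $2yB_\Lambda(u)\leqslant y^{50}B_\Lambda(u)$. □

**3.2. Training samples of a fixed size.** We use Hájek's coupling [13] and Lindeberg's method with a smoothed maximum, as in [14]. The derivatives of our smoothing function are bounded by multiples of the function itself, which yields a relative error.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $n\geqslant3$, let $\mathbb A$ have length at most $\Lambda L$, and put*
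$$\kappa=\big(u\ln(n|\mathbb A|)\big)^{3/4}\,n^{-1/8}.$$
*If $B_\Lambda(u)\leqslant0.49$ and $\kappa\leqslant c$, then for every learning algorithm*
$$Q_\varepsilon\leqslant(1+C\kappa)\big(2\bar\Phi(u)+2\Lambda u\varphi(u)\big). \tag{5}$$

Note that $|\mathbb A|\leqslant\Lambda L+1$. If $L$ and $\Lambda$ are bounded by powers of $n$, then $\kappa\to0$ for $u=o(n^{1/6}/\ln n)$.

*Proof.* Put $w=u\ln(n|\mathbb A|)$ and $\beta=w^{1/4}n^{1/8}$. Since $w\geqslant u>0.6$ and we may assume $\kappa\leqslant1$, we have
$$\frac w\beta=\frac{\beta^3}{\sqrt n}=\kappa,\qquad \frac1n+\beta\Big(\frac u{\sqrt n}+n^{-1/4}\Big)\leqslant C\kappa,\qquad \beta\leqslant\sqrt n. \tag{6}$$
Let $e_a(x)=a(x)-\nu(a,\mathbb X)$. For $Y\subseteq\mathbb X$ and $z\in\mathbb R^{\mathbb A}$ define
$$Z_a(Y)=-\frac2{\sqrt n}\sum_{x\in Y}e_a(x),\qquad V(z)=n\sum_{a\in\mathbb A}e^{\beta(z_a-u)},\qquad F=\frac V{1+V}.$$
For a training sample, $Z_a(X)=2\sqrt n\,\delta(a,X)$. Hence $Q_\varepsilon\leqslant\mathsf P[\max_aZ_a(X)\geqslant u]$.

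*Step 1: independent selection of objects.* Let $J$ be independent of $X$, with $l+J$ binomial with parameters $L$ and $l/L$. If $J\geqslant0$, we add $J$ uniformly chosen objects of $\bar X$ to $X$. Otherwise we remove $|J|$ uniformly chosen objects from $X$. The resulting set $Y$ contains the objects independently with probability $l/L$, and $\mathsf E|J|\leqslant\sqrt n$.

Fix $X$ and $a$ with $Z_a(X)\geqslant u$. Given $J$, the mean of $Z_a(Y)$ is $Z_a(X)(1-J/(L-l))$ in the first case and $Z_a(X)(1-|J|/l)$ in the second. In both cases it is at least $u-u|J|/n$. The conditional variance is at most $|J|/n$, because the values of $e_a$ lie in an interval of length one. Therefore
$$\mathsf E\big[(u-Z_a(Y))_+\mid X\big]\leqslant u/\sqrt n+n^{-1/4}.$$
The function $s\mapsto(1+ne^{-s})^{-1}$ is increasing and 1-Lipschitz, so $1-F(z)\leqslant1/n+\beta(u-z_a)_+$. By (6),
$$(1-C\kappa)\,Q_\varepsilon\leqslant\mathsf EF(Z(Y)). \tag{7}$$

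*Step 2: Gaussian replacement.* Since $\sum_xe_a(x)=0$, we can write
$$Z_a(Y)=\sum_x\xi_xe_a(x),\qquad \xi_x=\frac2{\sqrt n}\Big(\frac lL-[x\in Y]\Big).$$
The variables $\xi_x$ are independent and centered, with variance $4/L$ and $|\xi_x|\leqslant2/\sqrt n$. Replacing them by $\zeta_x=2g_x/\sqrt L$, taken independent of $Y$, turns $Z(Y)$ into $\Gamma$. We make the replacements one at a time.

Fix $x$, condition on the sum $z$ of the other terms, and put $\chi(t)=F(z+te(x))$, where $e(x)=(e_a(x))_{a\in\mathbb A}$. The $j$-th derivative of $V$ along this line is at most $\beta^jV$ in absolute value. Differentiating $1-(1+V)^{-1}$, we obtain
$$|\chi'|\leqslant\beta\chi,\qquad|\chi'''|\leqslant13\beta^3\chi,\qquad e^{-\beta|t|}\leqslant\chi(t)/\chi(0)\leqslant e^{\beta|t|}.$$
The first two moments of $\xi_x$ and $\zeta_x$ agree, and $\beta\leqslant\sqrt n\leqslant\sqrt L$. By Taylor's formula,
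$$|\mathsf E\chi(\xi_x)-\mathsf E\chi(\zeta_x)|\leqslant C\beta^3\chi(0)\,\mathsf E\big(|\xi_x|^3e^{\beta|\xi_x|}+|\zeta_x|^3e^{\beta|\zeta_x|}\big)\leqslant\frac{C\beta^3}{L\sqrt n}\chi(0).$$
Also $\mathsf E\chi(\zeta_x)\geqslant\chi(0)\,\mathsf Ee^{-2|g_x|}$. Hence $\mathsf E\chi(\xi_x)\leqslant(1+C\kappa/L)\,\mathsf E\chi(\zeta_x)$, and after $L$ replacements
$$\mathsf EF(Z(Y))\leqslant e^{C\kappa}\,\mathsf EF(\Gamma). \tag{8}$$

*Step 3: removal of the smoothing.* We have $F(\Gamma)\leqslant\min\{1,\,n|\mathbb A|e^{\beta(\max_a\Gamma_a-u)}\}$. By Lemma 4 and (6),
$$\mathsf EF(\Gamma)\leqslant\int_0^\infty\mathsf P\Big[\max_a\Gamma_a>u-\frac{\ln(n|\mathbb A|)+s}{\beta}\Big]e^{-s}ds\leqslant B_\Lambda(u)\int_0^\infty e^{C\kappa(1+s)-s}ds .$$
For small $c$ the last integral is at most $1+C\kappa$. Together with (7) and (8), this proves (5). □

**Remark 2.** Some restriction on $B_\Lambda(u)$ is necessary. Take five classifiers whose error sets partition $\mathbb X$ into equal parts. This family has length at most $L$. The vector $Z(X)$ converges in law to a non-degenerate Gaussian vector in the four-dimensional space $\sum_a z_a=0$, in which $\{\max_az_a<u\}$ is a simplex of volume $O(u^4)$. For ERM we thus have $\lim Q_\varepsilon=1-O(u^4)$ as $u\to0$, whereas $1-B_1(u)$ is of order $u^3$.

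**Remark 3.** For $l=L/2$ there is also a cruder bound with no unspecified constants. Let $\sigma^X$ equal $-1$ on $X$ and $1$ on $\bar X$, so that $L\delta(a,X)=\langle f_a,\sigma^X\rangle$. The coupling of Step 1 gives $\mathsf E[\sigma^Y\mid X]=(1-\omega)\sigma^X$ with $\omega=2^{-L}\binom Ll$; compare [15]. Jensen's inequality for $(\max_a\langle f_a,\cdot\rangle-t)_+$ and (3) give
$$Q_\varepsilon\leqslant\frac{2}{(1-\omega)\varepsilon L-t}\sum_{i\geqslant1}R(t+2i)$$
for every even integer $t$ with $0\leqslant t<(1-\omega)\varepsilon L$.

## 4. Sharpness of the bound

In this section $u>0$ is fixed, $L$ is even, $n\to\infty$ and $\varepsilon=u/(2\sqrt n)$. Let $\Omega$ be the stationary centered Ornstein–Uhlenbeck process with covariance $e^{-2|\theta-\theta'|}$.

**Theorem 3.** *1) For each integer $d\geqslant1$ there are labelled sets of objects with $d$ features such that, for the rules $[x^j\geqslant\theta]$ and every ERM,*
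$$\liminf Q_\varepsilon\geqslant2\bar\Phi(u)+\int_{-u}^{u}\Big(1-\Big(1-\frac{\varphi(u)}{\varphi(v)}\Big)^{d}\Big)\varphi(v)\,dv. \tag{9}$$
*The right side equals $B_1(u)$ for $d=1$, and it is at least $(1-d/u^2)B_d(u)$ for all $d$.*

*2) For each $\Lambda>0$ there are sequences of classifiers with $\sum_p|G_p|\leqslant\Lambda L$ such that, for every ERM,*
$$\liminf Q_\varepsilon\geqslant\mathsf P\Big[\max_{0\leqslant\theta\leqslant\Lambda}\Omega(\theta)>u\Big]. \tag{10}$$

*Proof.* Both parts use one construction. Let $(\tau_\theta)$ be a random vector of signs indexed by a finite set $\Theta$, and let $p_s$ be the probability of its value $s$. Divide the objects into $L/2$ ordered pairs. Assign to each pair a type $s$ with $p_s>0$, so that the proportion of type $s$ tends to $p_s$. On a pair of type $s$, the classifier $a_\theta$ errs only at the first object if $s_\theta=1$, and only at the second otherwise.

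All these classifiers make $L/2$ errors on $\mathbb X$, so every ERM maximizes $\delta(a,X)$. Let $\Delta_s$ be the number of second objects of type $s$ in $X$ minus the number of first objects of that type in $X$. Then
$$2\sqrt n\,\delta(a_\theta,X)=\sum_ss_\theta\Delta_s/\sqrt n .$$
By the central limit theorem for sampling without replacement [13], the variables $\Delta_s/\sqrt n$ converge jointly to independent centered normal variables with variances $p_s$. Hence
$$\liminf Q_\varepsilon\geqslant\mathsf P\Big[\max_{\theta\in\Theta}W_\theta>u\Big],$$
where $W$ is a centered Gaussian vector with covariance $\mathsf E\tau_\theta\tau_{\theta'}$. In both cases below, $W$ is the restriction of a continuous process to a grid. Refining the grid slowly enough as $n\to\infty$, we may replace the maximum over the grid by the maximum of the process.

1) Let $V_1,\dots,V_d$ be independent and uniform on $[0,1]$. Put $\tau_{j,\theta}=2[V_j<\theta]-1$, where $\theta$ runs over a grid containing $0$ and $1$. A type specifies a cell of the grid for each $j$. We give both objects of a pair the midpoints of these cells as features, and we label the first object $1$ and the second $0$. The family constructed above is then the family of all rules $[x^j\geqslant\theta]$.

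The limit process is $W_{j,\theta}=(2\theta-1)v+2W_j^\circ(\theta)$, where $v$ is standard normal and the $W^\circ_j$ are standard Brownian bridges, all independent. If $|v|>u$, the maximum exceeds $u$. Given $v$ with $|v|<u$, the crossing formula for a Brownian bridge shows that the $d$ processes exceed $u$ independently, each with probability
$$e^{-(u-v)(u+v)/2}=\varphi(u)/\varphi(v).$$
This proves (9) and the identity for $d=1$. Next, $1-(1-y)^d\geqslant dy-d^2y^2/2$ on $[0,1]$, and
$$\int_{-u}^u\frac{\varphi(u)^2}{\varphi(v)}\,dv\leqslant2\varphi(u)\int_0^ue^{-u(u-v)/2}dv\leqslant\frac{4\varphi(u)}u .$$
Thus the right side of (9) is at least $B_d(u)-2d^2\varphi(u)/u\geqslant(1-d/u^2)B_d(u)$.

2) Let $\tau_\theta$, $0\leqslant\theta\leqslant\Lambda$, change sign at the points of a Poisson process of rate one. Then $\mathsf E\tau_\theta\tau_{\theta'}=e^{-2|\theta-\theta'|}$. On a finite grid the expected number of sign changes is strictly less than $\Lambda$, and each change affects the two objects of a pair. Hence $\sum_p|G_p|\leqslant\Lambda L$ for large $L$, and (10) follows. □

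By Pickands' theorems [16, Chapter 12], the right side of (10) is equivalent to $2\Lambda u\varphi(u)$ as $u\to\infty$ with $\Lambda$ fixed. It tends to $1-e^{-\alpha}$ if $u\to\infty$ and $2\Lambda u\varphi(u)\to\alpha>0$.

Thus for no $\Lambda>0$ can the coefficient of $\Lambda u\varphi(u)$ in (5) be reduced. With this coefficient fixed, the case $d=1$ shows that the coefficient of $\bar\Phi(u)$ cannot be reduced either. For long sequences and $B_\Lambda(u)=0.05$, the limiting bound exceeds the worst case by a factor less than $1.03$.

Lemma 1 and Theorems 2 and 3 also give the following result.

**Corollary 2.** *Let $B_1(u)\leqslant0.49$ and $\ln L=o(n^{1/6})$. The maximum of $Q_\varepsilon$ over all families of length at most $L$ and all learning algorithms tends to $B_1(u)$. The same is true for the maximum over families of VC dimension at most one. The limit is attained by ERM on direct sequences.*

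The function $B_1$ is the tail of the $\chi$ distribution with three degrees of freedom. Its appearance in the lower bound for $d=1$ is the classical law of twice the maximum of a Brownian motion minus its endpoint; see [17].

## 5. Comparison with known estimates

The comparison is simplest for independent signs, where all bounds are explicit. In the setting of Theorem 1, the union bound charges $\binom Lr$ for each new classifier. Hunter's inequality charges $\binom{L-1}{r}$, and (2) charges $\binom{L-1}{r}-\binom{L-1}{r-1}$. The table shows the normal approximations of these bounds for a connected family of $\Lambda L+1$ classifiers, with values for $\Lambda=10$ and $u=4$.

| Bound | Normal approximation | $L=10^3$ | $L=10^5$ |
|---|---|---|---|
| Union bound | $(\Lambda L+1)\bar\Phi(u)$ | 0.32 | 32 |
| Hunter [5] | $\bar\Phi(u)+\Lambda\sqrt L\,\varphi(u)$ | 0.042 | 0.42 |
| Corollary 1 | $2\bar\Phi(u)+2\Lambda u\varphi(u)$ | 0.011 | 0.011 |

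Naiman's inequality [8] also contains the factor $\sqrt L$, since a chain of $\Lambda L$ edges has Euclidean length about $2\Lambda\sqrt L$ on the unit sphere. Pickands' formula has the right constant, but it is an asymptotic statement about a fixed stationary process. Inequality (4) holds at finite levels and uniformly over all families.

For independent observations and VC dimension one, Talagrand's bound [18] has the order $u\varphi(u)$ with an unspecified constant. Massart's sharp bound $e^{-u^2/2}$ [19] concerns nested error sets, that is, monotone sequences. Corollary 2 gives the exact limiting worst case for all families of VC dimension one in the model of random partitions.

The splitting and connectivity bounds [4] and the exact values [6] for pessimistic ERM use the numbers of errors of the classifiers. They can be much smaller than (5) when few classifiers are close to the best one. Bound (5) applies to every algorithm and needs no directness.

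## 6. Conclusion

A connected set in the Boolean cube obeys the same linear bound for its neighbourhood as a direct chain. As a consequence, every family of length at most $\Lambda L$ overfits with probability at most $(1+o(1))B_\Lambda(u)$ in the range of Theorem 2. Both constants in $B_\Lambda$ are sharp already for ERM.

Several questions remain. We have not computed the constants $c$ and $C$ in Theorem 2, and we do not expect the order $n^{-1/8}$ to be optimal. For $\Lambda>1$ and fixed $u$, the worst case is only located between (10) and (5). It would also be useful to combine the length with splitting, so that the edges far above the best classifier contribute less to the bound for ERM.
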